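\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cP{\mathcal{P}}
\newcommand\cA{\mathcal{A}}
\newcommand\cM{\mathcal{M}}
\newcommand\Rg{\underline{R}}
\newcommand\Id{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Optimal Deterministic Auction under Covariance Bounds and Other Joint Convex Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one object to $n$ bidders with private values. She maximizes worst-case expected revenue over deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms. Suzdaltsev solved this problem when only the means and an upper bound are known. We solve it for every convex set of joint distributions that is closed under mean-preserving contractions and satisfies a tail condition and a nondegeneracy condition. Examples include known means with an upper bound on the covariance matrix, upper bounds on higher convex moments, and a known correlated prior with unknown bidder information.

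In every such problem, an optimal mechanism ranks a set of admitted bidders by scores that are affine in the whole profile of bids. The optimal guarantee is given by a formula involving only distributions with at most $n+1$ atoms. Rival bids cannot be left out of the scores: with a covariance bound, ranking bidders by monotone functions of their own bids can lose almost all revenue. For symmetric bidders with known mean, variance and correlation coefficient in $[0,1)$, an optimal mechanism is a second-price auction whose reserve is affine in the average rival bid.
\end{abstract}

\section{Introduction}

How should a seller auction an object when she has some knowledge of how the bidders' values move together? Existing answers mostly concern two extremes. If she knows the joint distribution, the optimal dominant-strategy auction depends on its fine details. Outside the independent case of \citet{myerson}, finding the best deterministic auction is NP-hard already with three bidders \citep{pp}. If she knows nothing about dependence, and only the means and an upper bound for the values, \citet{suz} shows that a very simple deterministic auction has the best worst-case revenue. It gives each bidder a score that is linear in his own bid.

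A seller with some data is in between. She may have a bound on the covariance matrix, or know that most of the uncertainty comes from a common shock. Mean and covariance information is the standard input of distributionally robust optimization \citep{dy}, but to our knowledge the optimal auction for it has not been found. \citet{suz} leaves higher moments open. He notes that duality points to polynomial prices, that these are likely to conflict with the supply constraint, and that the boundary between winners might remain linear.

We show that linearity holds far beyond known means. It follows from one qualitative feature of the seller's knowledge: \emph{she cannot rule out that values are less dispersed}. Formally, the set of joint distributions she considers possible is convex and closed under mean-preserving contractions. This is so whenever her knowledge consists of means and upper bounds on expectations of convex functions of the value profile. The functions may involve all bidders at once, and there may be infinitely many of them. We also assume uniform integrability and a nondegeneracy condition. Like \citet{suz}, we consider deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms, and ``optimal'' always refers to this class.

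Our main result, Theorem \ref{main}, says that every such problem is solved by a \emph{linear score auction}, where a score may now depend on all the bids. Each bidder's price is the maximum of finitely many affine functions of the rival bids. The auction has at most $n(n+1)$ coefficients, however detailed the seller's information is.

The theorem also gives the optimal guarantee. Call a distribution a \emph{star} if values equal a base profile $r$, except that with probability $\pi_i$ the value of bidder $i$ alone is raised by a fixed amount. The optimal guarantee is
\[
\sup_{\pi}\ \inf\Big\{\sum_{i=1}^n\pi_ir_i:\ \text{a star with weights $\pi$ and base $r$ is possible}\Big\}.
\]
To see why stars matter, suppose that $r$ lies on the boundary of every bidder's winning region. Nature can move slightly into the region of bidder $i$ and then raise his value as far as she likes, while he continues to pay about $r_i$. Mixing over $i$ gives nearly a star, and revenue is about $\sum_i\pi_ir_i$. A fixed-point argument shows that every mechanism is exposed to an attack of this kind for some $\pi$.

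The other half of the proof builds the auction. Duality gives a concave function that revenue has to dominate. We take its tangent planes at the atoms of a star and use them as bidder-specific prices. Several bidders may be willing to pay these prices, and a price may fall when a rival bids more. It is therefore unclear that a single winner can be chosen truthfully. The key observation is that concavity orders the tangent planes so that negative cross effects run in only one direction, apart from a group of bidders who face the same price function. This order produces the scores.

We then compute solutions. With a covariance bound, the inner problem in the formula is a semidefinite program. For factor models in which no bidder dominates, in a sense made precise in Theorem \ref{factor}, the guarantee has a closed form and depends only on the means and the idiosyncratic variances. Common shocks cost the seller nothing. In particular, let bidders have mean $m$, variance $\sigma^2$ and pairwise correlation $\rho\in[0,1)$. A second-price auction in which bidder $i$ faces the reserve
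\[
(1-q)\,\frac m3+q\cdot(\text{average bid of his rivals}),\qquad q=\min\Big\{1,\frac{4nm^2}{9\sigma^2(1-\rho)}\Big\},
\]
is optimal. This holds whether the covariance matrix is an upper bound or is known exactly. Finally, we show that with two bidders and a covariance bound, auctions based on monotone own-bid scores may all guarantee an arbitrarily small fraction of the optimum.

\subsection{Relation to literature}

The closest paper is \citet{suz}. We take from it the class of mechanisms, the idea of a linear score auction, and the plan of replacing prices by affine functions obtained from a dual solution. There the dual function is itself affine, and Brouwer's theorem locates the reserve prices. Here the dual function is concave and need not be monotone or separable. The ordering of its tangent planes and the star formula are the new ingredients. Section \ref{means} recovers his optimal guarantee from the formula.

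For a single buyer, \citet{carrasco} solve the problem with moment conditions. \citet{am} study posted prices with known means and variances under unlimited supply. With several bidders and unrestricted correlation, \citet{kocyigit} and \citet{che} assume known means, while \citet{bei}, \citet{heli} and \citet{zhang} assume known marginals. These papers allow randomization. Their exact results mostly concern restricted classes of mechanisms or two bidders. \citet{suzipv} studies reserve prices for independent values with moment information. \citet{bachrach} find optimal mechanisms when the seller knows expected order statistics and values are either i.i.d.\ or arbitrarily correlated.

Using rival bids to estimate a bidder's reserve is an idea of \citet{segal}. In our model the optimal estimate turns out to be linear. When the constraints concern each bidder separately, our formula becomes a problem of dividing one unit among markets, as in \citet{br}.

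Sets of contractions of a prior describe uncertainty about buyers' information, as in \citet{rs}, \citet{du} and \citet{bd}. The last two papers treat common values and Bayesian equilibria, whereas we keep private values and dominant strategies. Our concave dual function is a relative of the price function of \citet{dm}. Obtaining a linear rule from a separating hyperplane is also the method of \citet{carroll} for contracts.

\subsection{Organization of the paper}

Section \ref{model} states the model and the main result. Section \ref{prep} develops the duality, and Section \ref{proof} proves the result. Section \ref{param} contains parametric solutions, Section \ref{rival} shows that rival bids are needed, and Section \ref{ext} gives two extensions. Section \ref{concl} concludes. Three remaining proofs are in the Appendix.

\section{Model}\label{model}

\textbf{Notation.} For $v\in\R^n$, let $|v|=\sum_i|v_i|$ and let $\|v\|$ be the Euclidean norm. We write $v\gg u$ if $v_i>u_i$ for all $i$. The unit vectors are $e_i$, and $\delta_v$ is the point mass at $v$. The coefficient of $v_j$ in an affine function $\ell$ is $\partial_j\ell$. The symbol $\preceq$ denotes the positive semidefinite order. The set of \emph{strictly positive} probability vectors $(\pi_0,\ldots,\pi_n)$ is $\Delta$. In a product $\pi\cdot v=\sum_{i=1}^n\pi_iv_i$ the coordinate $\pi_0$ is omitted.

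There are $n\ge2$ bidders with quasilinear utility, and the seller does not value the object. Bidder $i$ knows his value $v_i\ge0$. The seller knows that the distribution of $v$ belongs to a set $\cP$ of Borel distributions on $\R^n_+$ with finite means. Let $\cA$ be the affine hull of their mean vectors. If the means are known, $\cA$ is a single point.

A distribution $F'$ is a (mean-preserving) \emph{contraction} of $F$ if $\E_{F'}g\le\E_Fg$ for every convex $g:\R^n\to\R$. By Jensen's inequality, replacing $v$ by a conditional expectation gives a contraction. We assume:
\begin{itemize}
\item[(A1)] $\cP$ is convex and contains every contraction of each of its members.
\item[(A2)] $\sup_{F\in\cP}\E_F(|v|-T)^+\to0$ as $T\to\infty$.
\item[(A3)] There are $m\in\cA$ with $m\gg0$ and a ball $U\subset\R^n_+$ centered at $m$ such that $\cP$ contains every distribution on $U$ whose mean is in $\cA$.
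\end{itemize}
Any set of the form $\{F:\E_Fg\le0\text{ for all }g\in G\}$, with $G$ a family of convex functions, satisfies (A1). Assumption (A2) holds if the support or the second moments are bounded, and it implies $\sup_\cP\E_F|v|<\infty$. Assumption (A3) says that the seller cannot exclude small noise around $m$. The leading example is
\begin{equation}\label{covset}
\cP(m,\Sigma)=\{F:\ \E_Fv=m,\ \Cov(F)\preceq\Sigma\},\qquad m\gg0,\ \Sigma\succ0 .
\end{equation}
One may add a closed convex support restriction with $m$ in its interior, and finitely many convex moment bounds that are slack at $\delta_m$.

A deterministic mechanism consists of measurable allocations $x_i:\R^n_+\to\{0,1\}$ with $\sum_ix_i\le1$ and measurable payments $t_i:\R^n_+\to\R$. Let $\cM$ be the set of those that are dominant-strategy incentive compatible and ex post individually rational. Write $t=\sum_it_i$. The seller's problem is
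\begin{equation}\label{problem}
\sup_{M\in\cM}\Rg(M),\qquad \Rg(M):=\inf_{F\in\cP}\E_Ft .
\end{equation}

\begin{definition}
A \emph{linear score auction} consists of a set $I$ of admitted bidders and affine scores $s_i:\R^n\to\R$, $i\in I$, such that
\begin{equation}\label{sc}
\partial_js_j>0\quad\text{and}\quad\partial_js_j>\partial_js_i\qquad\text{for all }j\in I,\ i\in I\setminus\{j\}.
\end{equation}
The admitted bidder with the highest score wins if that score is nonnegative, with ties going to the lowest index. Only the winner pays. Winner $i$ pays the least $b\ge0$ such that $s_i\ge0$ and $s_i\ge s_j$ for all $j\in I$ at the profile $(b,v_{-i})$.
\end{definition}

By \eqref{sc}, an admitted bidder wins when he bids above this price and loses when he bids below it. So the auction belongs to $\cM$. The auctions of \citet{suz} are the case in which $s_i$ depends on $v_i$ only.

\begin{definition}
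For $\pi\in\Delta$ and $r,w\in\R^n_+$, the \emph{star} $S(\pi,r,w)$ is the distribution $\sum_{i=0}^n\pi_i\delta_{v^i}$ with atoms $v^0=r$ and $v^i=r+w_ie_i$ for $i\ge1$. Let
\[
V(\pi)=\inf\{\pi\cdot r:\ r,w\in\R^n_+,\ S(\pi,r,w)\in\cP\},\qquad V^*=\sup_{\pi\in\Delta}V(\pi).
\]
\end{definition}

Since $S(\pi,m,0)=\delta_m\in\cP$, we have $0\le V(\pi)\le|m|$.

\begin{theorem}\label{main}
Assume (A1)--(A3). Then $\Rg(M)\le V^*$ for every $M\in\cM$, and some linear score auction has guarantee $V^*$. In particular, a linear score auction solves \eqref{problem}.
\end{theorem}

We need only the following standard facts about $\cM$. For a given mechanism, let $W_i$ be the set of profiles at which $i$ wins, and let $W_0$ be the set at which nobody does.

\begin{lemma}\label{basic}
For $M\in\cM$, we have $t(v)\le|v|$ everywhere and $t\le0$ on $W_0$. If $i\ge1$, $v\in W_i$ and $b\ge0$, then $t(v+be_i)\le v_i$.
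\end{lemma}
\begin{proof}
By individual rationality, a loser pays at most zero and a winner pays at most his value. This proves all claims except the last for $b>0$. In that case, adding the incentive constraints between $v_i$ and $v_i+b$ gives $b\,[x_i(v+be_i)-x_i(v)]\ge0$. So $i$ wins at both profiles, and incentive compatibility gives $t_i(v+be_i)\le t_i(v)\le v_i$.
\end{proof}

\section{Preparations for the proof: duality}\label{prep}

Although $\cP$ may be described by infinitely many constraints, the duality we need is finite-dimensional. For $p\in\Delta$ and points $u^0,\ldots,u^n\in\R^n_+$, call the vector $(p_i,p_iu^i)_{i=0}^n$ a \emph{code} of the distribution $\sum_ip_i\delta_{u^i}$. Let $K$ be the set of codes of distributions in $\cP$. It lies in the affine space
\[
H=\Big\{(p_i,y^i)_{i=0}^n:\ \sum_ip_i=1,\ \sum_iy^i\in\cA\Big\}.
\]
Let $K^\circ$ be the interior of $K$ relative to $H$. By the code of a star we mean $(\pi_i,\pi_iv^i)_{i=0}^n$.

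\begin{lemma}\label{K}
The set $K$ is convex. For every $\pi\in\Delta$ and all sufficiently small $a\gg0$, the star with $r=m-a$ and $w_i=a_i/\pi_i$ has its code in $K^\circ$.
\end{lemma}
\begin{proof}
Take two codes in $K$, mix the two distributions, and for each $i$ merge the two atoms labeled $i$ at their conditional mean. The result is in $\cP$ by (A1), and its code is the corresponding convex combination of the two codes.

The star in the statement has mean $m$. For small $a$ its atoms lie in the interior of $U$. Every nearby point of $H$ is then the code of a distribution on $U$ with mean in $\cA$, and (A3) applies.
\end{proof}

\begin{lemma}\label{dual}
For every $\pi\in\Delta$ there are affine functions $h_0,\ldots,h_n$ on $\R^n$ such that
\begin{align}
\E_F\min_ih_i&\ge V(\pi)&&\text{for all }F\in\cP,\label{d1}\\
\sum_{i=0}^n\pi_ih_i(v^i)&\le\pi\cdot r&&\text{for all }r,w\in\R^n_+ ,\label{d2}
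\end{align}
where $v^i$ are the atoms of $S(\pi,r,w)$.
\end{lemma}
\begin{proof}
Let $C$ be the set of codes of all stars with weights $\pi$. It is the image of $\R^{2n}_+$ under an injective affine map. Define $f=\pi\cdot r$ on $C$ and $f=+\infty$ elsewhere. Then $f$ is convex and $V(\pi)=\inf_Kf$. By Lemma \ref{K}, the relative interiors of $C$ and $K$ intersect. Under this condition, Fenchel's duality theorem \citep[Theorem 31.1]{rock} gives a linear functional $L$ with
\[
V(\pi)=\inf_KL-c,\qquad c:=\sup_C(L-f)\in\R .
\]
The weights in a code sum to one, so on codes $L-c=\sum_ip_ih_i(u^i)$ for some affine functions $h_i$. The definition of $c$ gives \eqref{d2}. Moreover, $\sum_ip_ih_i(u^i)\ge V(\pi)$ on $K$.

Now let $v$ have distribution $F\in\cP$. Draw a label $\iota\in\{0,\ldots,n\}$ as follows. With probability $1-\varepsilon$ it is the first minimizer of $h_i(v)$, and with probability $\varepsilon$ it is uniform and independent of $v$. Put $p_i=\Pr(\iota=i)>0$ and $u^i=\E[v\mid\iota=i]$. By (A1) this defines a code in $K$. Hence $\E\,h_\iota(v)=\sum_ip_ih_i(u^i)\ge V(\pi)$. Letting $\varepsilon\to0$ gives \eqref{d1}.
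\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

Step 1 proves the upper bound. Steps 2--4 construct an auction that attains it.

\medskip
\textbf{Step 1.} We show that every mechanism can be attacked by a distribution close to a star. For $0<\eta<1/(n+1)$, let $\Delta_\eta=\{\pi\in\Delta:\pi_i\ge\eta\text{ for }i=0,\ldots,n\}$. The next lemma does not involve $\cP$.

\begin{lemma}\label{fixed}
Let $M\in\cM$, and let $r(\pi)\ge0$ and $w(\pi)\gg0$ be continuous on $\Delta_\eta$. There are $\pi\in\Delta_\eta$ and distributions $F_k=\sum_{i=0}^n\pi_i\delta_{u^{i,k}}$ on $\R^n_+$ with the following properties. Each $F_k$ has the same mean as $S(\pi,r(\pi),w(\pi))$, the points $u^{i,k}$ converge to the atoms $v^i$ of this star, and
\begin{equation}\label{attack}
\limsup_{k\to\infty}\E_{F_k}t\ \le\ \pi\cdot r(\pi)+\sum_{i:\,\pi_i=\eta}\eta\,|v^i| .
\end{equation}
\end{lemma}
\begin{proof}
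Let $J(\pi)$ be the set of $i\in\{0,\ldots,n\}$ such that $r(\pi)$ is in the closure of $W_i$. This set is nonempty, and $J(\pi')\subseteq J(\pi)$ for all $\pi'$ near $\pi$. Thus the correspondence
\[
\Gamma(\pi)=\{p\in\Delta_\eta:\ p_i=\eta\text{ for all }i\notin J(\pi)\}
\]
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\pi$. Write $r,w,J$ for the values at this point.

For $i\in J$ choose $r^{i,k}\in W_i$ converging to $r$. For $i\notin J$ put $r^{i,k}=r$. For $j\ge1$ let
\[
w_j^k=w_j+\frac1{\pi_j}\Big(r_j-\sum_{i=0}^n\pi_ir_j^{i,k}\Big).
\]
Then $w^k\to w\gg0$, so we may assume $w^k\gg0$. Set $u^{0,k}=r^{0,k}$ and $u^{j,k}=r^{j,k}+w^k_je_j$. These points converge to the atoms, and the mean of $v_j$ under $F_k$ is $r_j+\pi_jw_j$, as required.

Now apply Lemma \ref{basic}. If $0\in J$, then $t(u^{0,k})\le0$. If $j\in J$ and $j\ge1$, then $t(u^{j,k})\le r_j^{j,k}\to r_j$. If $i\notin J$, then $\pi_i=\eta$ and $t(u^{i,k})\le|u^{i,k}|\to|v^i|$. Summing and using $r\ge0$ gives \eqref{attack}.
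\end{proof}

\begin{proposition}\label{upper}
$\Rg(M)\le V^*$ for every $M\in\cM$.
\end{proposition}
\begin{proof}
Fix $\varepsilon>0$ and $\eta$. Describe a star by its mean $\mu$ and the vector $a=\mu-r$, so that $w_i=a_i/\pi_i$. For $\mu\in\cA$, its code lies in $H$, is affine in $(\mu,a)$, and is continuous in $\pi$. Let $O(\pi)$ be the set of $(\mu,a)\in\cA\times\R^n$ such that
\[
0\ll a\ll\mu,\qquad\text{the code is in }K^\circ,\qquad\pi\cdot(\mu-a)<V^*+\varepsilon .
\]
This set is convex. It is also nonempty: take a star in $\cP$ with $\pi\cdot r<V^*+\varepsilon$ and move its parameters slightly toward those of the star in Lemma \ref{K}.

For fixed $(\mu,a)$, the set $\{\pi:(\mu,a)\in O(\pi)\}$ is open. Following \citet{browder}, cover $\Delta_\eta$ by finitely many such sets and average the corresponding pairs $(\mu,a)$ with a subordinate partition of unity. This gives a continuous selection from $O$.

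Apply Lemma \ref{fixed} to this selection. The codes of $F_k$ lie in $H$ and converge to a point of $K^\circ$, so $F_k\in\cP$ for large $k$. The limiting star is in $\cP$ as well. Since $|v^i|\le T+(|v^i|-T)^+$ for every $T>0$, inequality \eqref{attack} gives
\[
\Rg(M)\le V^*+\varepsilon+(n+1)\eta T+\sup_{F\in\cP}\E_F(|v|-T)^+ .
\]
Let $\eta\to0$, then $T\to\infty$ using (A2), and then $\varepsilon\to0$.
\end{proof}

\textbf{Step 2.} We identify families of affine prices that can be offered together without violating supply or incentives.

\begin{definition}
A family $(\ell_i)_{i\in I}$ of affine functions, indexed by a set of bidders, is \emph{ordered} if there are a linear order on $I$ and a possibly empty initial segment $Z$ of this order such that:
\begin{itemize}
\item[(a)] $\partial_i\ell_i\le0$ for all $i\in I$;
\item[(b)] $\ell_i=\ell_j$ for all $i,j\in Z$;
\item[(c)] $\partial_j\ell_i\ge0$ whenever $i$ precedes $j$ and $j\notin Z$.
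\end{itemize}
\end{definition}

\begin{lemma}\label{auction}
If $(\ell_i)_{i\in I}$ is ordered, there are weights $\kappa_i>0$ such that the scores $s_i(v)=\kappa_i(v_i-\ell_i(v))$ satisfy \eqref{sc}. For any such weights, the auction sells whenever $v_i\ge\ell_i(v)$ for some $i\in I$, and a winner $i$ pays at least $\ell_i(v)$.
\end{lemma}
\begin{proof}
Take $\theta\in(0,1)$ with $\theta|\partial_j\ell_i|<1$ for all $i,j\in I$. Let $\kappa_i=1$ on $Z$, and let $\kappa_i=\theta^k$ for the $k$th member of $I\setminus Z$. By (a), $\partial_js_j\ge\kappa_j>0$. For $i\ne j$ we have $\partial_js_i=-\kappa_i\partial_j\ell_i$, and there are three cases.

\emph{Case 1.} Both bidders are in $Z$. Then $\partial_js_i=\partial_js_j-1$ by (b).

\emph{Case 2.} Bidder $i$ precedes $j$, and $j\notin Z$. Then $\partial_js_i\le0$ by (c).

\emph{Case 3.} Bidder $j$ precedes $i$, and $i\notin Z$. Then $\kappa_i\le\theta\kappa_j$, so $\partial_js_i<\kappa_j$.

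This proves \eqref{sc}. The object is sold whenever some score is nonnegative. If $i$ wins and pays $b$, then $b\le v_i$ and $s_i(b,v_{-i})\ge0$. Hence $b\ge\ell_i(b,v_{-i})\ge\ell_i(v)$ by (a).
\end{proof}

\textbf{Step 3.} The functions in Lemma \ref{dual} need not be ordered. We replace them with functions that are.

\begin{proposition}\label{tangent}
For every $\pi\in\Delta$ and $\varepsilon>0$ there are affine functions $\ell_0,\ldots,\ell_n$ such that $(\ell_1,\ldots,\ell_n)$ is ordered and
\begin{align}
\E_F\min_{0\le i\le n}\ell_i&\ge V(\pi)-\varepsilon&&\text{for all }F\in\cP,\label{t1}\\
\sum_{i=0}^n\pi_i\ell_i(v)&\le\pi\cdot v&&\text{for all }v\in\R^n_+ .\label{t2}
\end{align}
\end{proposition}
\begin{proof}
Take $h_i$ from Lemma \ref{dual}. For $\gamma>0$ define
\[
\Phi(v)=-\gamma\log\sum_{i=0}^ne^{-h_i(v)/\gamma}-\gamma\sqrt{1+\|v\|^2}.
\]
This function is smooth and concave on $\R^n$, and
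\[
\min_ih_i(v)-\gamma\big(\log(n+1)+1+|v|\big)\le\Phi(v)\le\min_ih_i(v)-\gamma\|v\| .
\]
By \eqref{d1} and (A2), we can fix $\gamma$ so that $\E_F\Phi\ge V(\pi)-\varepsilon$ on $\cP$. By \eqref{d2},
\[
\Psi(r,w):=\sum_{i=0}^n\pi_i\Phi(v^i)-\pi\cdot r\le-\gamma\sum_{i=0}^n\pi_i\|v^i\|\qquad\text{on }\R^{2n}_+ .
\]
So $\Psi$ attains a maximum on $\R^{2n}_+$, and the maximum is nonpositive. Fix a maximizer $(r,w)$. Let $\ell_i$ be the tangent plane to $\Phi$ at the atom $v^i$, and let $z_i=\Phi(v^i)$. Concavity gives $\ell_i\ge\Phi$ on $\R^n$, which proves \eqref{t1}.

The first-order condition in $w_i$ is
\[
\partial_i\ell_i\le0,\qquad w_i\,\partial_i\ell_i=0 .
\]
This gives (a). It also shows that $\ell_i(r)=\ell_i(v^i)=z_i$, which is trivially true for $i=0$.

The affine function $v\mapsto\sum_i\pi_i\ell_i(v)-\pi\cdot v$ has gradient $\nabla_r\Psi(r,w)$. By the first-order condition in $r$, it is maximized over $\R^n_+$ at $v=r$. Its value there is $\Psi(r,w)\le0$. This proves \eqref{t2}.

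It remains to find the order. We have $z_i=\ell_i(r)\ge\Phi(r)=z_0$. Order the bidders by increasing $z_i$, breaking ties arbitrarily, and let $Z=\{i\ge1:z_i=z_0\}$. If $i\in Z$, then $\ell_i$ lies above $\Phi$ on $\R^n$ and touches it at $r$. Since $\Phi$ is differentiable, $\ell_i=\ell_0$. This gives (b). If $j\notin Z$, then $w_j>0$. For any $i$ preceding $j$,
\begin{equation}\label{key}
z_i+w_j\,\partial_j\ell_i=\ell_i(v^j)\ge\Phi(v^j)=z_j\ge z_i .
\end{equation}
So $\partial_j\ell_i\ge0$, which is (c).
\end{proof}

\textbf{Step 4.} The supremum defining $V^*$ may only be approached at the boundary of the simplex, so we pass to a limit.

Choose $\pi^k\in\Delta$ with $V(\pi^k)\to V^*$. Let $\ell^k_0,\ldots,\ell^k_n$ be given by Proposition \ref{tangent} with $\varepsilon=1/k$, and put $\phi^k=\min_i\ell_i^k$. Along a subsequence, the order and the segment $Z$ are constant, and $\pi^k$ converges to a probability vector $\bar\pi$. Let $I=\{i\ge1:\bar\pi_i>0\}$. By \eqref{t2},
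\begin{equation}\label{dom}
\phi^k(v)\le\sum_{i=0}^n\pi_i^k\ell_i^k(v)\le\pi^k\cdot v\le|v|\qquad\text{on }\R^n_+ .
\end{equation}

We first bound the coefficients. For $v\in U$, the distribution $\frac12\delta_v+\frac12\delta_{2m-v}$ is in $\cP$. So \eqref{t1} and \eqref{dom} give $\phi^k(v)\ge-2-|2m-v|$. Thus the functions $\pi_i^k\ell_i^k$ are uniformly bounded below on $U$. Their sum over $i$ is bounded above by \eqref{dom}, so they are uniformly bounded on $U$. Affine functions that are uniformly bounded on a ball have bounded coefficients. Hence, along a further subsequence, $\ell_i^k$ converges to an affine function $\ell_i$ for each $i\in I$.

Conditions (a)--(c) survive restriction to $I$ and passage to the limit. Consider the auction that Lemma \ref{auction} builds from $(\ell_i)_{i\in I}$. If $I$ is empty, this auction never sells. We claim that its revenue satisfies
\begin{equation}\label{point}
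t(v)\ge\limsup_{k\to\infty}\phi^k(v)\qquad\text{for all }v\in\R^n_+ .
\end{equation}

If bidder $i$ wins, then $t(v)\ge\ell_i(v)=\lim_k\ell_i^k(v)$, and \eqref{point} holds. If $I$ is empty, then $\phi^k(v)\le\pi^k\cdot v\to0=t(v)$. Suppose finally that $I$ is nonempty and nobody wins. Then $v_i<\ell_i(v)$ for all $i\in I$, and \eqref{t2} gives
\[
\sum_{i\in\{0,\ldots,n\}\setminus I}\pi_i^k\ell_i^k(v)\le\pi^k\cdot v-\sum_{i\in I}\pi_i^k\ell_i^k(v)\longrightarrow\sum_{i\in I}\bar\pi_i\big(v_i-\ell_i(v)\big)<0 .
\]
So $\phi^k(v)<0=t(v)$ for large $k$. This proves \eqref{point}.

By \eqref{dom}, Fatou's lemma applies to $|v|-\phi^k$. For every $F\in\cP$ we obtain
\[
\E_Ft\ge\limsup_{k\to\infty}\E_F\phi^k\ge V^* .
\]
Together with Proposition \ref{upper}, this proves Theorem \ref{main}. \qed

\section{Parametric solutions}\label{param}

In this section the mean vector $m$ is known. A star with mean $m$ is determined by $\pi$ and $a=m-r$, where $0\le a\le m$ and $w_i=a_i/\pi_i$.

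\subsection{Means and upper bounds}\label{means}

Suppose the only other information is $v_i\le\bar v_i$, where $0<m_i<\bar v_i$. The constraint $r_i+w_i\le\bar v_i$ is equivalent to $(1-\pi_i)r_i\ge m_i-\pi_i\bar v_i$. Hence
\[
V^*=\sup_{\pi\in\Delta}\ \sum_{i=1}^n\frac{\pi_i\,(m_i-\pi_i\bar v_i)^+}{1-\pi_i}.
\]
For a common upper bound, the substitution $\lambda_i=\pi_i/(1-\pi_i)$ gives the value of the program in \citet[Section 5]{suz}. His ``geometry constraint'' $\sum_i\lambda_i/(1+\lambda_i)\le1$ says that the probabilities $\pi_1,\ldots,\pi_n$ sum to at most one.

\subsection{Means and a covariance bound}

Let $\cP=\cP(m,\Sigma)$ as in \eqref{covset}. The covariance matrix of a star is
\begin{equation}\label{starcov}
\diag(a_i^2/\pi_i)-aa^\top=\diag(a)\,\big[\diag(1/\pi_i)-\mathbf 1\mathbf 1^\top\big]\diag(a).
\end{equation}
Write $\hat\pi=(\pi_1,\ldots,\pi_n)^\top$. The matrix in brackets is the inverse of the positive definite matrix $\diag(\hat\pi)+\hat\pi\hat\pi^\top/\pi_0$. Taking a Schur complement in Theorem \ref{main} gives the following.

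\begin{corollary}
For $m\gg0$ and $\Sigma\succ0$, a linear score auction is optimal for $\cP(m,\Sigma)$, and its guarantee is
\[
\sup_{\pi\in\Delta}\ \min_{0\le a\le m}\left\{\pi\cdot(m-a):\ \begin{pmatrix}\Sigma&\diag(a)\\ \diag(a)&\diag(\hat\pi)+\hat\pi\hat\pi^\top/\pi_0\end{pmatrix}\succeq0\right\}.
\]
\end{corollary}

We can say more for a factor model
\begin{equation}\label{fm}
\Sigma=\diag(d_1^2,\ldots,d_n^2)+\Lambda\Lambda^\top ,
\end{equation}
where $d_i>0$ are idiosyncratic standard deviations and the columns of $\Lambda$ are loadings on common shocks. Consider the concave program
\begin{equation}\label{B}
B=\max\Big\{\sum_{i=1}^n\pi_i\big(m_i-d_i\sqrt{\pi_i}\big):\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i\le1\Big\}.
\end{equation}
Its first-order conditions give the solution
\[
\pi_i^*=(a_i^*/d_i)^2,\qquad a_i^*=\tfrac23(m_i-\nu)^+ ,
\]
where $\nu$ is the smallest nonnegative number for which $q:=\sum_{i=1}^n\pi_i^*\le1$. Let $r^*=m-a^*$ and $I=\{i:m_i>\nu\}$. Then $I$ is nonempty, and
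\begin{equation}\label{ids}
\nu(1-q)=0,\qquad r_i^*=\nu+\tfrac12a_i^*\ \ (i\in I),\qquad B=\pi^*\cdot r^*=\nu+\tfrac12\,\pi^*\cdot a^* .
\end{equation}
Put $c_i=(a_i^*)^3/(2d_i^4)$. Call the model \emph{balanced} if there is an $n\times n$ matrix $Q\succeq0$ with
\[
Q_{ii}=c_i\ \text{ for all }i,\qquad Qa^*=0,\qquad Q\Lambda=0 .
\]
Balance holds when no bidder is too important relative to the others.

\begin{lemma}\label{balance}
Each of the following conditions implies balance.
\begin{enumerate}
\item Every bidder in $I$ shares his mean, his $d_i$ and his row $\Lambda_i$ of $\Lambda$ with some other bidder.
\item $\Lambda=0$, and none of the numbers $a_i^*\sqrt{c_i}$ exceeds the sum of the others.
\item Let $X$ have rows $\sqrt{c_i}\,(a_i^*,\Lambda_i)$, $i\in I$. All diagonal entries of the orthogonal projector onto the column space of $X$ are below $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

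With $k$ factors, the diagonal entries in condition 3 average at most $(k+1)/|I|$.

\begin{theorem}\label{factor}
Let $\cP=\cP(m,\Sigma)$ with $\Sigma$ as in \eqref{fm}. Then $V^*\le B$. If the model is balanced, then $V^*=B$. In that case an optimal auction admits $I$ and uses scores $\kappa_i(v_i-\ell_i(v))$, with weights as in Lemma \ref{auction} and
\begin{equation}\label{prices}
\ell_i(v)=r_i^*+\sum_{j\ne i}\Big(\pi_j^*-\frac{2a_i^*}{\pi_i^*}\,Q_{ij}\Big)(v_j-r_j^*).
\end{equation}
\end{theorem}
\begin{proof}
For $\pi\in\Delta$, take $a_i=\min\{m_i,d_i\sqrt{\pi_i}\}$. By \eqref{starcov} this star is in $\cP$. Therefore
\begin{equation}\label{plus}
V(\pi)\le\sum_{i=1}^n\pi_i\big(m_i-d_i\sqrt{\pi_i}\big)^+\le B .
\end{equation}
The last inequality follows by replacing $\pi_i$ with zero wherever the bracket is negative.

Now assume balance, and drop the asterisks from $\pi^*,a^*,r^*$. Define the concave function
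\[
\Phi(v)=\nu+\pi\cdot(v-r)-(v-r)^\top Q(v-r).
\]
Since $Q(m-r)=0$ and $Q\Lambda=0$, every $F\in\cP$ satisfies
\[
\E_F\Phi\ge\nu+\pi\cdot a-\operatorname{tr}(Q\Sigma)=\nu+\pi\cdot a-\sum_ic_id_i^2=\nu+\tfrac12\,\pi\cdot a=B .
\]
It is enough to show that the auction earns at least $\Phi(v)$ at every profile.

For $i\in I$, let $w_i=a_i/\pi_i>0$ and $v^i=r+w_ie_i$. Then $2w_ic_i=\pi_i$ and $w_i^2c_i=a_i/2$. So $\Phi(v^i)=r_i$ by \eqref{ids}, and the gradient $\pi-2w_iQe_i$ of $\Phi$ at $v^i$ has zero $i$th coordinate. Thus \eqref{prices} is the tangent plane to $\Phi$ at $v^i$. Inequality \eqref{key}, with $z_i=r_i$, shows that these planes are ordered by increasing $r_i$, with $Z=\emptyset$. By Lemma \ref{auction}, a winner $i$ pays at least $\ell_i(v)\ge\Phi(v)$.

Using $Qa=0$ once more,
\[
\sum_{i\in I}\pi_i\big(v_i-\ell_i(v)\big)=(1-q)\,\pi\cdot(v-r).
\]
If nobody wins, the left side is negative. Then $q<1$, so $\nu=0$, and $\pi\cdot(v-r)<0$. Hence $\Phi(v)<0=t(v)$.
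\end{proof}

The loadings $\Lambda$ do not appear in \eqref{B}. In a balanced model, the seller uses rival bids to remove the whole cost of common shocks.

\begin{corollary}\label{sym}
Suppose that all bidders have the same mean $m>0$, and that $\Sigma$ has diagonal entries $\sigma^2>0$ and off-diagonal entries $\rho\sigma^2$, where $0\le\rho<1$. Let $q=\min\{1,4nm^2/(9\sigma^2(1-\rho))\}$. The second-price auction in which bidder $i$ faces the reserve
\[
(1-q)\,\frac m3+\frac q{n-1}\sum_{j\ne i}v_j
\]
is optimal. Its guarantee is
\[
\frac{4nm^3}{27\sigma^2(1-\rho)}\quad\text{if }q<1,\qquad\quad m-\sigma\sqrt{\frac{1-\rho}{n}}\quad\text{if }q=1 .
\]
\end{corollary}
\begin{proof}
Take $d_i=d=\sigma\sqrt{1-\rho}$ and $\Lambda=\sigma\sqrt\rho\,\mathbf 1$. Then $\pi_i^*=q/n$ and $r_i^*=m-d\sqrt{q/n}$, which equals $m/3$ if $q<1$. The model is balanced, with $Q_{ij}=-c_i/(n-1)$ for $j\ne i$. Each slope in \eqref{prices} equals $q/(n-1)$, so $\ell_i$ is the stated reserve. Equal weights $\kappa_i$ satisfy \eqref{sc}, and they rank bidders by their bids. The guarantee is $B=qr_i^*$.
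\end{proof}

When $q=1$ the reserve never exceeds the highest rival bid. The plain second-price auction is therefore optimal as soon as $n\ge9\sigma^2(1-\rho)/(4m^2)$. Stronger correlation lowers this threshold.

\section{The role of rival bids}\label{rival}

Call a mechanism \emph{rival-monotone} if a winner continues to win when another bidder lowers his bid. Every auction that ranks bidders by nondecreasing functions of their own bids, with ties broken by a fixed priority, has this property. This includes the auctions of \citet{myerson} and \citet{suz} with such tie-breaking. With information about correlation, all these mechanisms can be far from optimal.

\begin{proposition}
For every $\varepsilon\in(0,1/4)$ there are $m\gg0$ and $\Sigma\succ0$ with $n=2$ such that, for $\cP(m,\Sigma)$, we have $V^*\ge1-2\varepsilon$, while every rival-monotone $M\in\cM$ has $\Rg(M)\le2\varepsilon$.
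\end{proposition}
\begin{proof}
Let $F^\circ$ put probability $\varepsilon$ on $(1/\varepsilon,0)$ and probability $1-\varepsilon$ on $(0,\varepsilon)$. Its mean is $m=(1,\varepsilon(1-\varepsilon))$. Let $\Sigma=\Cov(F^\circ)+\gamma\,\Id$ with $\gamma>0$.

Consider a rival-monotone mechanism. If bidder 1 does not win at $m$, revenue under $\delta_m$ is at most $\varepsilon$. If he does, he also wins at $(1,0)$. Lemma \ref{basic} then gives $t(1/\varepsilon,0)\le1$ and $t(0,\varepsilon)\le\varepsilon$, so revenue under $F^\circ$ is at most $2\varepsilon$.

The variable $Y=v_1+v_2/\varepsilon^2$ is constant under $F^\circ$. So under every $F\in\cP$ it has mean $1/\varepsilon$ and variance at most $\gamma(1+\varepsilon^{-4})$. Admit only bidder 1, with score $v_1-\ell(v)$, where $\ell(v)=1/\varepsilon-\varepsilon-v_2/\varepsilon^2$. Then $\E_F\ell=1-\varepsilon$ and $\ell\le1/\varepsilon$. The object is unsold only if $Y<1/\varepsilon-\varepsilon$. By Chebyshev's inequality, revenue is at least $1-\varepsilon-\gamma(1+\varepsilon^{-4})/\varepsilon^3$. This is at least $1-2\varepsilon$ for small $\gamma$.
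\end{proof}

\section{Extensions}\label{ext}

\subsection{An exactly known covariance matrix}

The set $\cP^=(m,\Sigma)$ of distributions on $\R^n_+$ with mean $m$ and covariance exactly $\Sigma$ violates (A1). Nevertheless, the explicit solutions above remain optimal for it when the loadings are nonnegative.

\begin{proposition}\label{exact}
Let $m\gg0$, and let $\Sigma$ have the form \eqref{fm} with all entries of $\Lambda$ nonnegative. Then no $M\in\cM$ guarantees more than $B$ over $\cP^=(m,\Sigma)$. Hence the auction of Theorem \ref{factor} is optimal for $\cP^=(m,\Sigma)$ if the model is balanced. In particular, Corollary \ref{sym} holds when the variance and the correlation are known exactly.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\subsection{A known prior and unknown information}

Suppose the bidders' true consumption values $\omega\in\R^n_+$ have a known joint distribution $F_0$, but the seller does not know what signals the bidders observe. Let $v_i$ be the expectation of $\omega_i$ given the signal of bidder $i$. Values are private if learning the other signals would not change this expectation.

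In that case $v$ is a conditional expectation of $\omega$, so its distribution is a contraction of $F_0$. Conversely, by \citet{strassen}, every contraction can be coupled with $F_0$ so that $\E[\omega\mid v]=v$. It then arises when bidder $i$ observes $v_i$. So the relevant set $\cP$ consists of all contractions of $F_0$.

\begin{corollary}\label{prior}
Suppose that $F_0$ has a finite mean and is not concentrated on a hyperplane. Then a linear score auction has the best guarantee in $\cM$ across all private-value information structures, and this guarantee is $V^*$.
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

No symmetry, independence or regularity of $F_0$ is required. If the bidders were known to be fully informed, this would be the design problem of \citet{pp}. Uncertainty about their information makes the solution linear.

\section{Conclusion}\label{concl}

Under (A1)--(A3), the seller's deterministic maxmin problem has a linear solution, and its value is determined by stars. Information about dispersion and correlation changes the coefficients of the auction and brings rival bids into the scores. It never calls for a curved boundary. Three questions are not settled here.
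\begin{itemize}
\item \textbf{Randomized mechanisms.} Lemma \ref{fixed} uses the fact that each profile has a single outcome. Randomization can raise the guarantee \citep{kocyigit}, and our upper bound does not apply to it.
\item \textbf{Lower bounds on dispersion or dependence.} Exactly known higher moments, and the sign restrictions on covariances raised by \citet{suz}, generally violate (A1). Among such constraints we cover only the case in Proposition \ref{exact}.
\item \textbf{Computation.} Each $V(\pi)$ is the value of a convex program in $2n$ variables. We do not give an efficient method for the outer maximization over $\pi$ in general.
\end{itemize}

\section*{Appendix: missing proofs}

\begin{proof}[Proof of Lemma \ref{balance}]
Outside $I$ we have $a_i^*=c_i=0$, and we set the corresponding rows and columns of $Q$ to zero.

Under condition 1, divide $I$ into classes of identical bidders. For a class of size $k\ge2$ with common value $c$ of $c_i$, use the diagonal block $\frac{ck}{k-1}(\Id-\mathbf 1\mathbf 1^\top/k)$. The resulting matrix is positive semidefinite, has the required diagonal, and annihilates every vector that is constant on each class.

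Under condition 2, the numbers $a_i^*\sqrt{c_i}$ are the side lengths of a possibly degenerate closed polygon. So there are $y^i\in\R^2$ with $\|y^i\|^2=c_i$ and $\sum_ia_i^*y^i=0$. Take $Q_{ij}=y^i\cdot y^j$.

For condition 3 we use a theorem of \citet{scpw}. It states that if all diagonal entries of the orthogonal projector onto a subspace are below $1/2$, then the subspace lies in the kernel of some positive semidefinite matrix with unit diagonal. Let $Y$ be such a matrix for the column space of $X$, and take $Q_{ij}=\sqrt{c_ic_j}\,Y_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
A matrix is \emph{completely positive} if it is a finite sum $\sum_j\xi^j(\xi^j)^\top$ with $\xi^j\in\R^n_+$. We use two facts.

First, every completely positive matrix is the covariance of a distribution on $\R^n_+$ with mean $m$. Indeed, take $v=m+\sum_j\zeta_j\xi^j$, where the $\zeta_j$ are independent two-point variables with mean zero and variance one. Their negative values can be chosen so close to zero that $v\ge0$.

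Second, if $D$ is a diagonal matrix with positive diagonal and $a\gg0$, then every symmetric matrix near $D+aa^\top+\Lambda\Lambda^\top$ is completely positive. To see this, let $N$ be symmetric with operator norm at most $\gamma$. Write $\gamma\,\Id+N=\sum_{j=1}^nb^j(b^j)^\top$ with $\|b^j\|^2\le2\gamma$. Then
\[
D+aa^\top+\Lambda\Lambda^\top+N=(D-\gamma\,\Id)+\Lambda\Lambda^\top+\frac1{2n}\sum_{j=1}^n\sum_{\pm}(a\pm\sqrt n\,b^j)(a\pm\sqrt n\,b^j)^\top .
\]
For small $\gamma$, each term on the right is completely positive.

Now fix $M\in\cM$, $\varepsilon\in(0,1)$ and $\eta$. Apply Lemma \ref{fixed} to the stars with mean $m$ and
\[
a_i(\pi)=(1-\varepsilon)\min\{m_i,d_i\sqrt{\pi_i}\}.
\]
By the second inequality in \eqref{plus}, $\pi\cdot r(\pi)\le B+\varepsilon|m|$. Also $|v^0|\le|m|$, and if $i\ge1$ and $\pi_i=\eta$, then $\eta|v^i|\le\eta|m|+d_i\sqrt\eta$. So the lemma gives distributions $F_k$ with mean $m$ and
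\begin{equation}\label{last}
\limsup_{k\to\infty}\E_{F_k}t\le B+\varepsilon|m|+(n+1)\eta|m|+\sqrt\eta\sum_id_i .
\end{equation}
By \eqref{starcov}, $\Sigma-\Cov(F_k)$ converges to $D+aa^\top+\Lambda\Lambda^\top$, where $D=\diag(d_i^2-a_i^2/\pi_i)$ has positive diagonal.

By the second fact, for each large $k$ and all small $\theta>0$, the matrix $\theta^{-1}[\Sigma-(1-\theta)\Cov(F_k)]$ is completely positive. By the first fact, it is the covariance of some $G$ on $\R^n_+$ with mean $m$. The mixture $(1-\theta)F_k+\theta G$ belongs to $\cP^=(m,\Sigma)$. By Lemma \ref{basic}, it yields revenue at most $(1-\theta)\E_{F_k}t+\theta|m|$.

Let $\theta\to0$, then $k\to\infty$, and then $\eta,\varepsilon\to0$ in \eqref{last}. This bounds the guarantee of $M$ by $B$. The remaining claims follow because $\cP^=(m,\Sigma)\subset\cP(m,\Sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{prior}]
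We check the assumptions of Theorem \ref{main}. Assumption (A1) is immediate. Assumption (A2) holds because $(|v|-T)^+$ is convex, so its expectation on $\cP$ is largest at $F_0$.

For (A3), let $m$ be the mean of $F_0$. No $\omega_i$ is almost surely zero, so $m\gg0$. Consider the linear map $\psi\mapsto\E[(\omega-m)\psi(\omega)]$ on bounded measurable functions with mean zero. It is onto $\R^n$. Otherwise some nonzero $\xi$ would make $\xi\cdot(\omega-m)$ orthogonal to all bounded functions, and $F_0$ would be concentrated on a hyperplane. Hence there are bounded mean-zero functions $\psi_j$ with $\E[(\omega-m)\psi_j(\omega)]=e_j$.

Choose a ball $U\subset\R^n_+$ around $m$ so small that
\[
1+\sum_j(v_j-m_j)\psi_j(\omega)\ge0\qquad\text{for all }v\in U\text{ and all }\omega .
\]
Given $F$ on $U$ with mean $m$, use this expression as a density with respect to $F\otimes F_0$. The resulting joint law has marginals $F$ and $F_0$, and it satisfies $\E[\omega\mid v]=v$. So $F$ is a contraction of $F_0$, which proves (A3).
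\end{proof}

\end{document}
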